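# Evolution Strategies Converge at a Dimension-Free Rate for Every Bounded Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) maximize the Gaussian smoothing of a reward using only reward evaluations. They work on models with billions of parameters, yet the general convergence bounds grow with the dimension $d$, and the known dimension-free bounds assume low-dimensional structure. We show that no such structure is needed. For every bounded measurable reward, ES with a fixed search radius, Gaussian initialization and weight decay finds an $\epsilon$-stationary point of the smoothed reward in $O(\epsilon^{-5})$ evaluations, in any dimension. If the radius may shrink by a small constant fraction, $O(\epsilon^{-4})$ evaluations suffice, and this is optimal. We also determine the cost of preserving the value of a prescribed starting point. If the search variance may shrink by a fraction $\gamma\ge0$, the cost is $\Theta\big(\epsilon^{-4}/(\gamma+d^{-1/2})\big)$ for all $d\ge\epsilon^{-4}$.

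## 1 Introduction

Evolution Strategies are a standard way to train a model when only its reward can be observed [19]. They have been used for deep reinforcement learning [15] and, with populations of a few dozen, for fine-tuning language models with billions of parameters [14]. Each iteration perturbs the parameters $\mu\in\mathbb R^d$ with Gaussian noise of radius $\sigma$ and moves along the reward-weighted sum of the perturbations. This is stochastic gradient ascent on
$$\mu\mapsto \mathbb E f(\mu+\sigma Z),\qquad Z\sim\mathcal N(0,I_d).$$
The reward $f$ is often discontinuous and $\sigma$ is not infinitesimal, so the smoothed reward is the actual objective [10].

The gradient estimate has variance of order $d$. The usual analysis of stochastic gradient ascent [6] therefore gives an $\epsilon$-stationary point after $O(d/\epsilon^4)$ evaluations. The general bounds for Lipschitz rewards are also at least linear in $d$ [13, 9], and the same variance appears in recent analyses of large-scale ES [8]. These bounds say nothing when the number of evaluations is smaller than the number of parameters.

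Salimans et al. [15] argued informally that the cost of ES reflects the intrinsic difficulty of the task and not the parameter count. Rigorous results of this kind assume that the Hessian has small effective rank or effective dimension [12, 20]. Hoy, Wang and Pan [7] computed the ES update on simple model landscapes and found an isotropic random walk superposed on progress along the gradient. On a general landscape, that walk can lose far more reward than the gradient step gains.

To our knowledge, it has remained open whether ES, or any other method, can find a stationary point of the smoothed reward at a dimension-free polynomial cost without structural assumptions. We show that ES does.

**Our results.** Rewards lie in $[-1,1]$, may be noisy, and are randomly rounded to $\pm1$ before the update. Gradients are measured in units of $1/\sigma$.

**Theorem 1.1 (Informal).** *The following hold for the class of bounded measurable rewards on $\mathbb R^d$.*

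1. *ES with a fixed radius, Gaussian initialization and matching weight decay finds an $\epsilon$-stationary point in $O(\epsilon^{-5})$ evaluations.*
2. *ES with a slowly shrinking radius needs $O(\epsilon^{-4})$ evaluations from any start. No algorithm has a better dimension-free rate.*
3. *Suppose the output must nearly retain the value of a prescribed start, and the search variance may shrink by a fraction $\gamma$. For $d\ge\epsilon^{-4}$, the optimal number of evaluations is $\Theta\big(\epsilon^{-4}/(\gamma+d^{-1/2})\big)$. In particular it is $\Theta(\sqrt d/\epsilon^4)$ for a fixed radius.*

For concave Lipschitz rewards we also prove a dimension-free global guarantee (Theorem 3.7).

*Remark 1 (The smoothing matters).* Optimizing the unsmoothed function requires polynomially many evaluations in $d$, even in the convex case [3, 16]. There is no conflict with Theorem 1.1. To approximate $f$ by its smoothing one must in general take $\sigma$ of order $d^{-1/2}$, which reintroduces the dimension.

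**Technical Overview.** The proof has three steps.

First, a Gaussian vector multiplied by an arbitrary sign has density at most $2$ with respect to the Gaussian. Talagrand's transportation inequality [17] then splits an ES step into exact Gaussian noise and a stochastic gradient of constant variance.

Second, Gaussian noise in the parameters does not change the expected smoothed reward if its variance is subtracted from the search variance. This is the martingale property of the heat flow, familiar from stochastic localization [4]. It gives the result for a shrinking radius.

Third, with a fixed radius the subtracted variance must be restored, which can cost $\sqrt d$ per unit of variance. Combined with weight decay, however, the restoration is a short Ornstein–Uhlenbeck step. Such steps preserve a Gaussian measure, as in the dimension-robust samplers of [2]. Using the analyticity of this semigroup in $L^p$ [5, 11], we bound the cost by the distance traveled along the stochastic gradients alone.

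## 2 Preliminaries

**Rewards.** An evaluation at $x\in\mathbb R^d$ returns a fresh random reward in $[-1,1]$ with mean $f(x)$. We assume only that $f$ is measurable. We write $\mathcal N$ for the standard Gaussian measure on $\mathbb R^d$, and $Z$ for a sample from it.

**Smoothed reward.** For a search variance $v>0$, let
$$F_v(\mu)=\mathbb E f(\mu+\sqrt vZ),\qquad g_v(\mu)=\sqrt v\,\nabla F_v(\mu)=\mathbb E\big[f(\mu+\sqrt vZ)\,Z\big].$$
The quantity $\|g_v(\mu)\|\le1$ is the length of the natural gradient in the Fisher metric of the family $\mathcal N(\mu,vI)$.

**Definition 1 (Stationarity).** A point $\mu$ is *$\epsilon$-stationary at variance $v$* if $\|g_v(\mu)\|\le\epsilon$.

Replacing $f$ by $x\mapsto f(m+\sigma x)$, we assume throughout that the nominal radius is $\sigma=1$ and the nominal starting point is $m=0$.

We use three standard facts:
$$\mathbb E F_v(\mu+\eta Z)=F_{v+\eta^2}(\mu),\qquad \|\nabla^2F_v\|_{\mathrm F}\le\frac{\sqrt2}{v},\qquad |\partial_vF_v|\le\frac{\sqrt{d/2}}{v}. \tag{1}$$
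The first is immediate. The second follows from $\nabla^2F_v(\mu)=v^{-1}\mathbb E[f(\mu+\sqrt vZ)(ZZ^\top-I)]$ and $\operatorname{Var}(Z^\top AZ)=2\|A\|_{\mathrm F}^2$ for symmetric $A$. The third follows from the second and the heat equation $\partial_vF_v=\frac12\operatorname{tr}\nabla^2F_v$.

**Example 1 (Full effective rank).** Let $f=1$ on the ball $\|x\|^2\le d$ and $f=-1$ elsewhere. Then $\nabla^2F_1(0)$ is a multiple of the identity, with trace $-\mathbb E\big|\|Z\|^2-d\big|=-\Theta(\sqrt d)$. Its effective rank is $d$, and the last bound in (1) has the right order.

### 2.1 Evolution Strategies

**The update.** Iteration $t$ has a center $\mu_t$ and a search variance $v_t$. It draws independent $Z_1,\dots,Z_N\sim\mathcal N$ and evaluates the points $\mu_t+\sqrt{v_t}Z_i$. It rounds each reward $R_i$ to a sign $s_i\in\{\pm1\}$ with conditional mean $R_i$; pass/fail rewards need no rounding. It then sets
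$$\xi_t=\frac1{\sqrt N}\sum_{i=1}^Ns_iZ_i,\qquad \mu_{t+1}=\alpha\,(\mu_t+\eta\,\xi_t). \tag{ES}$$
Given the past, $\mathbb E[s_iZ_i]=g_t$, where $g_t:=g_{v_t}(\mu_t)$.

**Schedules.** We consider three versions.

- **Plain:** $\mu_0=0$, $v_t=1$ and $\alpha=1$.
- **Shrinking radius:** $\mu_0=0$, $v_t=1-t\eta^2$ and $\alpha=1$.
- **Weight decay:** $\mu_0\sim\mathcal N(0,\rho I)$, $v_t=1$ and $\alpha=(1+\eta^2/\rho)^{-1/2}$, for some $\rho>0$.

**Parameters.** We run $T$ iterations with any population size $1\le N\le T$, using $K=NT$ evaluations. The step size is $\eta=\sqrt{\beta/T}$, where $\beta\le1/9$ is the total variance injected per coordinate. The effective learning rate $h=\eta\sqrt N$ satisfies
$$h\le 1/3,\qquad hT=\sqrt{\beta K}. \tag{2}$$
The output is $(\mu_t,v_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$. Its mean squared gradient is
$$\bar g^{\,2}=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2 .$$
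By Markov's inequality, the output is $2\bar g$-stationary with probability at least $3/4$.

## 3 Convergence results

Our main theorem concerns a fixed radius.

**Theorem 3.1 (Fixed radius).** *Let $\epsilon,\zeta\in(0,1]$ and $\rho>0$. Put $\Lambda=1+1/\rho$ and $\beta=\zeta\epsilon/(48\Lambda)$. Run ES with weight decay, with $400\le\beta\epsilon^4K\le800$, so that $K=\Theta(\Lambda\zeta^{-1}\epsilon^{-5})$. Then, for every $d$ and every reward,*
$$\bar g\le\epsilon\qquad\text{and}\qquad \mathbb EF_1(\mu_t)\ge\mathbb EF_1(\mu_0)-8\zeta\quad\text{for all }t\le T.$$

The other two schedules start from a prescribed point.

**Theorem 3.2 (Prescribed start).** *The following hold for every reward and every $t\le T$.*

*(a) With a shrinking radius, $\bar g^{\,2}\le6/\sqrt{\beta K}$ and $\mathbb EF_{v_t}(\mu_t)\ge F_1(0)-5\beta$.*

*(b) With the plain schedule and $\beta\le1/(9\sqrt d)$, $\bar g^{\,2}\le6/\sqrt{\beta K}$ and $\mathbb EF_1(\mu_t)\ge F_1(0)-6\beta\sqrt d$.*

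### 3.1 A dimension-free ascent inequality

Although $\xi_t$ has total variance of order $d$, it differs from a standard Gaussian by a vector of constant total variance.

**Lemma 3.3 (Decomposition).** *Let $(s_i,Z_i)_{i\le N}$ be i.i.d. pairs with $Z_i\sim\mathcal N$ and $s_i\in\{\pm1\}$, where $s_i$ may depend on $Z_i$ arbitrarily. On an extended probability space,*
$$\frac1{\sqrt N}\sum_is_iZ_i=G+U,\qquad G\sim\mathcal N,\qquad \mathbb EU=\sqrt N\,\mathbb E[s_1Z_1],\qquad\mathbb E\|U-\mathbb EU\|^2\le2 .$$

*Proof.* For every Borel set $A$,
$$\Pr(s_iZ_i\in A)\le\Pr(Z_i\in A)+\Pr(-Z_i\in A)=2\,\mathcal N(A).$$
The law $\nu$ of $s_iZ_i$ therefore has $\mathrm{KL}(\nu\|\mathcal N)\le\log2$. Talagrand's inequality [17] states that the quadratic Wasserstein distance satisfies $W_2^2(\nu,\mathcal N)\le2\,\mathrm{KL}(\nu\|\mathcal N)$. Hence we can couple $s_iZ_i$ with $G_i\sim\mathcal N$ so that $\mathbb E\|s_iZ_i-G_i\|^2\le2$.

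Do this independently for each $i$, and put $G=N^{-1/2}\sum_iG_i$ and $U=N^{-1/2}\sum_i(s_iZ_i-G_i)$. The summands of $U$ are i.i.d., which gives its mean and variance. ∎

The vectors $G$ and $U$ are dependent, and they appear only in the analysis. We apply the lemma at each iteration, conditionally on the past, choosing the couplings measurably [18, Corollary 5.22]. This gives $\xi_t=G_t+U_t$. Each $G_t$ has law $\mathcal N$ given the past, so $G_0,G_1,\dots$ are i.i.d. and independent of $\mu_0$.

**Lemma 3.4 (Ascent).** *Let $v\in[8/9,1]$ and $h=\eta\sqrt N\le1/3$. If $\xi$ is the ES direction at $(\mu,v)$, then*
$$\mathbb EF_{v-\eta^2}(\mu+\eta\xi)\ \ge\ F_v(\mu)+\frac h2\|g_v(\mu)\|^2-5\eta^2 .$$

*Proof.* Write $g=g_v(\mu)$, $w=v-\eta^2\ge7/9$ and $\xi=G+U$. By (1), $\|\nabla^2F_w\|_{\mathrm F}\le2$ everywhere. Expanding around the noisy point $\mu+\eta G$ gives
$$F_w(\mu+\eta\xi)\ge F_w(\mu+\eta G)+\eta\langle\nabla F_w(\mu+\eta G),U\rangle-\eta^2\|U\|^2 .$$
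The first term has mean $F_v(\mu)$.

The vector $\nabla F_w(\mu+\eta G)$ has mean $g/\sqrt v$. By the Gaussian Poincaré inequality applied to each coordinate, its total variance is at most $\eta^2\sup\|\nabla^2F_w\|_{\mathrm F}^2\le4\eta^2$. Lemma 3.3, Cauchy–Schwarz and $v\le1$ now give
$$\mathbb E\langle\nabla F_w(\mu+\eta G),U\rangle\ge\sqrt N\|g\|^2-2\sqrt2\,\eta .$$
Finally, $\mathbb E\|U\|^2\le N\|g\|^2+2$. The expected gain is thus at least $h(1-h)\|g\|^2-(2\sqrt2+2)\eta^2$. ∎

*Proof of Theorem 3.2.* With a shrinking radius, $v_{t+1}=v_t-\eta^2$, so Lemma 3.4 telescopes. Dropping the gradient terms gives the bound on the value. Keeping them and using $|F_v|\le1$ gives
$$\tfrac12hT\,\bar g^{\,2}\le2+5\beta\le3,$$
and (2) proves (a).

For the plain schedule, (1) gives $|F_1-F_{1-\eta^2}|\le\eta^2\sqrt d$. Lemma 3.4 therefore holds with $F_1$ on the left and $6\eta^2\sqrt d$ in place of $5\eta^2$. The same summation proves (b). ∎

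### 3.2 Keeping the radius fixed

The factor $\sqrt d$ in Theorem 3.2(b) is the cost of returning from variance $1-\eta^2$ to variance $1$. We now show that Gaussian initialization and weight decay remove it. Let
$$Q_s\phi(x)=\mathbb E\,\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big)$$
be the Ornstein–Uhlenbeck semigroup. The following estimate is proved in Appendix A.

**Proposition 3.5.** *For every measurable $\phi$ with $|\phi|\le1$, all $s,\delta>0$, and every probability measure $\nu$ on $\mathbb R^d$,*
$$\left|\int(Q_{s+\delta}\phi-Q_s\phi)\,d\nu\right|\le\frac{4\delta}{s}\sqrt{\mathrm{KL}(\nu\|\mathcal N)} .$$

**Lemma 3.6 (Restoring the variance).** *Let $\eta^2\le1/4$, $\alpha=(1+\eta^2/\rho)^{-1/2}$ and $\Lambda=1+1/\rho$. Let $Y$ and $Y'$ be jointly distributed, with $Y'\sim\mathcal N(0,(\rho+\eta^2)I)$ and $\mathbb E\|Y-Y'\|^2\le D^2$. Then*
$$\big|\mathbb EF_1(\alpha Y)-\mathbb EF_{1-\eta^2}(Y)\big|\le12\,\Lambda\,\eta^2D .$$

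*Proof.* Put $b=\frac12-\eta^2\ge\frac14$. For an independent $Z'\sim\mathcal N$, let $\nu$ be the law of
$$X=\frac{Y+\sqrt b\,Z'}{\sqrt{\rho+1/2}} .$$
Replacing $Y$ by $Y'$ turns this law into $\mathcal N$. Joint convexity of relative entropy gives
$$\mathrm{KL}(\nu\|\mathcal N)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(Y,bI)\,\|\,\mathcal N(Y',bI)\big)\le\frac{D^2}{2b}\le2D^2 .$$

Let $\phi(x)=f(\sqrt{1+\rho}\,x)$, and define $s$ and $\delta$ by
$$e^{-2s}=\frac{\rho+1/2}{\rho+1},\qquad e^{-\delta}=\alpha .$$
In $\mathbb EQ_s\phi(X)$, the argument of $f$ is $Y$ plus independent Gaussian noise of variance $b+\frac12=1-\eta^2$. In $\mathbb EQ_{s+\delta}\phi(X)$, it is $\alpha Y$ plus independent Gaussian noise of variance
$$\alpha^2b+(1+\rho)-\alpha^2(\rho+\tfrac12)=1+\rho-\alpha^2(\rho+\eta^2)=1 .$$
These two expectations are therefore $\mathbb EF_{1-\eta^2}(Y)$ and $\mathbb EF_1(\alpha Y)$.

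Since $s\ge1/(4(1+\rho))$ and $\delta\le\eta^2/(2\rho)$, we have $\delta/s\le2\Lambda\eta^2$. Proposition 3.5 bounds the difference by $8\sqrt2\,\Lambda\eta^2D$. ∎

*Proof of Theorem 3.1.* Define a reference process that follows only the Gaussian part of each step:
$$W_0=\mu_0,\qquad W_{t+1}=\alpha(W_t+\eta G_t).$$
By the choice of $\alpha$, every $W_t$ has law $\mathcal N(0,\rho I)$. Put $Y_t=\mu_t+\eta\xi_t$ and $Y_t'=W_t+\eta G_t$. Then $Y'_t\sim\mathcal N(0,(\rho+\eta^2)I)$, and
$$Y_t-Y'_t=\eta\sum_{j\le t}\alpha^{t-j}U_j .$$
Each $U_j$ is $\sqrt N g_j$ plus a martingale difference with second moment at most $2$. Apply the triangle inequality and Cauchy–Schwarz to the first parts, and orthogonality to the second. For all $t<T$, this gives
$$\big(\mathbb E\|Y_t-Y_t'\|^2\big)^{1/2}\le hT\,\bar g+\sqrt{2\beta}=:D .$$

Since $\mu_{t+1}=\alpha Y_t$, Lemmas 3.4 and 3.6 yield
$$\mathbb EF_1(\mu_{t+1})\ge\mathbb EF_1(\mu_t)+\frac h2\,\mathbb E\|g_t\|^2-\eta^2(5+12\Lambda D). \tag{3}$$
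As $\Lambda\beta=\zeta\epsilon/48$, the total error over $T$ iterations is
$$\beta(5+12\Lambda D)\le\frac\zeta2+\frac{\zeta\epsilon}4\,hT\,\bar g . \tag{4}$$
Sum (3), and use $|F_1|\le1$ and $hT=\sqrt{\beta K}\ge20/\epsilon^2$:
$$\bar g^{\,2}\le\frac5{hT}+\frac\epsilon2\,\bar g\le\frac{\epsilon^2}4+\frac\epsilon2\,\bar g .$$
Hence $\bar g\le\epsilon$. Since also $hT\le\sqrt{800}/\epsilon^2$, the right side of (4) is at most $8\zeta$. Summing (3) up to time $t$ gives the bound on the value. ∎

### 3.3 Concave rewards

The decomposition also gives a global guarantee. In this subsection only, $f$ is concave and $L$-Lipschitz, may be unbounded, and is evaluated exactly.

Use the shrinking radius with $N=1$, $\beta=1/9$ and $T\ge3$. At iteration $t$, compute the mirrored difference
$$r=\tfrac12\big(f(\mu_t+\sqrt{v_t}Z)-f(\mu_t-\sqrt{v_t}Z)\big).$$
Draw the sign $s$ with mean $r/B$ clipped to $[-1,1]$, where $B=2L\sqrt{\log T}$. Let $\bar\mu$ be the average of $\mu_0,\dots,\mu_{T-1}$ with weights proportional to $\sqrt{v_t}$.

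**Theorem 3.7.** *For every $u\in\mathbb R^d$,*
$$\mathbb Ef(\bar\mu)\ge F_1(u)-5L(1+\|u\|^2)\sqrt{\frac{\log T}{T}} .$$

*Proof.* Given the past, $r$ is an $L$-Lipschitz function of $Z$ with mean zero, and $\mathbb E[rZ]=g_t$. Gaussian concentration gives $\mathbb E(|r|-B)_+^2\le4L^2/T^2$. By Lemma 3.3, the conditional mean of $U_t$ is therefore $(g_t+b_t)/B$ with $\|b_t\|\le2L/T$. Its second moment is at most $3$.

Write $\mu_t=W_t+\Delta_t$, where $W_t=\eta\sum_{j<t}G_j$ and $\Delta_t=\eta\sum_{j<t}U_j$. Note that $\mathbb E\|\Delta_t\|\le\sqrt{T/3}$. Expanding $\mathbb E\|\Delta_{t+1}-u\|^2$ and summing over $t$,
$$\sum_{t<T}\mathbb E\langle g_t,u-\Delta_t\rangle\le\frac B{2\eta}\big(\|u\|^2+3\beta\big)+2L\big(\|u\|+\sqrt{T/3}\big)\le4L(1+\|u\|^2)\sqrt{T\log T}.$$
The function $F_{v_t}$ is concave, and $\mathbb EF_{v_t}(u+W_t)=F_1(u)$. Thus
$$\mathbb E\langle g_t,u-\Delta_t\rangle\ge\sqrt{v_t}\,\big(F_1(u)-\mathbb EF_{v_t}(\mu_t)\big).$$
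To finish, use $\sum_t\sqrt{v_t}\ge0.9\,T$, Jensen's inequality $F_{v_t}\le f$, and concavity of $f$. ∎

## 4 Lower bounds

The bounds in this section apply to all adaptive randomized algorithms. They use noisy rewards in $\{\pm1\}$.

### 4.1 The optimal dimension-free rate

**Theorem 4.1.** *Let $K\ge1$ and $d\ge3\sqrt K$. For every algorithm that makes $K$ evaluations and outputs $(\mu,v)$ with $v\in[1/2,1]$, there is a reward for which*
$$\mathbb E\|g_v(\mu)\|^2\ge\frac1{160\sqrt K}.$$

This matches Theorem 3.2(a) with $\beta=1/9$ up to a constant factor.

*Proof.* We use Assouad's method. Let $k=\lceil2\sqrt K\rceil\le3\sqrt K$. Draw $\theta$ uniformly from $\{0,\pi/2\}^k$, and set
$$f(x)=\frac1{2k}\sum_{j\le k}\cos(x_j-\theta_j).$$
Then $F_v=e^{-v/2}f$. Since $ve^{-v}\ge0.3$ on $[1/2,1]$,
$$\|g_v(\mu)\|^2\ge\frac{0.3}{4k^2}\sum_{j\le k}\sin^2(\mu_j-\theta_j).$$

The probability of reward $+1$ always lies in $[1/4,3/4]$, and changing one $\theta_j$ alters it by at most $1/(2k)$. The relative entropy between the two resulting laws of the transcript is at most $4K/(3k^2)\le1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

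Because $\sin^2(\mu_j)+\sin^2(\mu_j-\pi/2)=1$, averaging over $\theta$ gives $\mathbb E\sin^2(\mu_j-\theta_j)\ge1/4$. Hence $\mathbb E\|g_v(\mu)\|^2\ge0.3/(16k)\ge1/(160\sqrt K)$. ∎

### 4.2 Preserving the value of a prescribed start

In fine-tuning, a stationary point is of little use if it is much worse than the initial model.

**Definition 2 (Warm-start problem).** Given $\gamma\in[0,1/2]$ and $\epsilon>0$, output $(\mu,v)$ with $v\in[1-\gamma,1]$ such that, with probability at least $2/3$,
$$\|g_v(\mu)\|\le\epsilon\qquad\text{and}\qquad F_v(\mu)\ge F_1(0)-\tfrac14 .$$

**Theorem 4.2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds. For all $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-4}$ and $\gamma\in[0,1/2]$, the worst-case number of evaluations needed for the warm-start problem is*
$$\Theta\!\left(\frac1{\Gamma\epsilon^4}\right),\qquad\text{where }\Gamma=\gamma+d^{-1/2}.$$

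*Proof of the upper bound.* If $\gamma\ge d^{-1/2}$, use the shrinking radius with $\beta=\gamma/100$. Otherwise use the plain schedule with $\beta=1/(100\sqrt d)$. In both cases $\beta\ge\Gamma/200$.

By Theorem 3.2, the output has expected value at least $F_1(0)-1/16$. Since values lie in $[-1,1]$, its value is at least $F_1(0)-1/8$ with probability at least $1/34$.

Make $100$ independent runs, each with $K=C/(\Gamma\epsilon^4)$ for a large constant $C$. Estimate the value of each output from a constant number of further evaluations. Each of the following events has probability at least $0.9$:

- Some output has value at least $F_1(0)-1/8$.
- All outputs are $\epsilon$-stationary, by Markov's inequality.
- All estimates are accurate to within $1/16$, by Hoeffding's inequality.

Return the output with the largest estimate. ∎

*Proof of the lower bound.* Let $\ell(a)=1/(1+e^{-a})$, $\lambda=10^5\epsilon$ and $\mathcal B=\{x:\|x\|^2\le d+10\sqrt d\}$. Draw $\theta\sim\mathcal N(0,I/d)$. The reward at $x$ is $+1$ with probability
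$$p(x)=\mathbf 1_{\mathcal B}(x)\,\ell(\lambda\langle\theta,x\rangle),$$
and $-1$ otherwise, so $f=2p-1$.

Consider an algorithm with $K\le10^{-3}/(\Gamma\lambda^4)$ evaluations. By conditioning on its coins, we may take it to be deterministic. Let $(\mu,v)$ be its output, and put $u=\mu/\|\mu\|$, or any fixed unit vector if $\mu=0$. We take $\epsilon_0$ small enough for the numerical estimates below.

*Step 1: preserving the value confines $\mu$.* Chebyshev's inequality gives $\mathcal N(\mathcal B)\ge0.98$. By symmetry, $\mathbb Ep(Z)=\mathcal N(\mathcal B)/2\ge0.49$. If $F_v(\mu)\ge F_1(0)-1/4$, then $X=\mu+\sqrt vZ$ must satisfy
$$\Pr_Z(X\in\mathcal B)>1/4. \tag{5}$$
The variable $\|X\|^2$ has mean $\|\mu\|^2+vd$ and variance at most $2d+4\|\mu\|^2$. By (5) and Chebyshev's inequality,
$$\|\mu\|^2\le\gamma d+10\sqrt d+2\sqrt{2d}+4\|\mu\|,\qquad\text{and hence}\qquad\|\mu\|^2\le42\,\Gamma d . \tag{6}$$

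*Step 2: the algorithm learns little about $\theta$.* Evaluations outside $\mathcal B$ carry no information. Both $\ell$ and $1-\ell$ are log-concave, so every posterior is the Gaussian prior times a log-concave function. By the Brascamp–Lieb inequality [1], such a measure has covariance at most that of the prior, $I/d$.

For $x\in\mathcal B$ we have $\|x\|^2\le2d$, so the logit $a=\lambda\langle\theta,x\rangle$ has posterior variance at most $2\lambda^2$. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(\ell(a))\,\|\,\mathrm{Ber}(\ell(a'))\big)\le(a-a')^2/8 .$$
Taking $a'$ to be the posterior mean of $a$ shows that one evaluation reveals at most $\lambda^2/4$ nats. The mutual information between $\theta$ and the transcript is thus at most $K\lambda^2/4$.

If $\theta$ and $u$ were independent, $\exp(d\langle\theta,u\rangle^2/4)$ would have mean $\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E[d\langle\theta,u\rangle^2]\le K\lambda^2+2$. So, with probability at least $0.8$,
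$$d\langle\theta,u\rangle^2\le10(K\lambda^2+2)\qquad\text{and}\qquad0.9\le\|\theta\|\le1.1 . \tag{7}$$

*Step 3: the output is not stationary.* Assume (5), (6) and (7). Since $d\ge\epsilon^{-4}$, we have $\Gamma\lambda^2d\ge1$. The bound on $K$ gives
$$\lambda^2\langle\theta,\mu\rangle^2\le0.42+840\,\Gamma\lambda^2\le1,\qquad\langle\theta,u\rangle^2\le0.01+\frac{20}d\le\frac12 .$$
The component of $\theta$ orthogonal to $u$ can then be written as $b\,n$, with $\|n\|=1$ and $b\ge1/2$.

Let $z=\langle Z,n\rangle$, and let $X'=X-2\sqrt v\,z\,n$ be the reflection of $X$ in the hyperplane $n^\perp$. Since $n\perp\mu$, this reflection preserves both the law and the norm of $X$, and it reverses the sign of $z$. Consequently,
$$\langle g_v(\mu),n\rangle=\mathbb E_Z\Big[z\,\mathbf 1_{\mathcal B}(X)\big(\ell(\lambda\langle\theta,X\rangle)-\ell(\lambda\langle\theta,X'\rangle)\big)\Big].$$
The two logits differ by $2\lambda\sqrt v\,b\,z$, so the integrand is nonnegative.

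Each logit has mean in $[-1,1]$ and variance at most $1.21\lambda^2$. With probability at least $0.25-0.08-2.42\lambda^2\ge0.1$, we therefore have $X\in\mathcal B$, $|z|\ge0.1$, and both logits in $[-2,2]$. On that interval $\ell'\ge0.1$, so on this event the integrand is at least $7\cdot10^{-4}\lambda$. Hence
$$\|g_v(\mu)\|\ge7\cdot10^{-5}\lambda=7\epsilon .$$

The algorithm thus fails whenever (7) holds. Its success probability is at most $0.2$ on average over $\theta$, and hence for some fixed $\theta$. ∎

## 5 Conclusion

The number of parameters does not limit how quickly ES finds a stationary point of a smoothed bounded reward. The high-dimensional part of its noise is exactly Gaussian. It can be absorbed by a shrinking radius, or by weight decay from a Gaussian start. When the radius is fixed and the value of a prescribed start must be kept, the dimension does enter, and in high dimension the optimal dependence is $\sqrt d$.

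Our bounds are tight for a shrinking radius and for the warm-start problem. For stationarity alone at an exactly prescribed radius, we have shown only that the optimal dimension-free exponent of $1/\epsilon$ lies between $4$ and $5$. Our analysis also does not cover rank-based or standardized rewards, whose expected update need not be the gradient of the smoothed reward.

## A Proof of Proposition 3.5

All norms $\|\cdot\|_p$ are taken in $L^p(\mathcal N)$. Fix an even integer $p\ge2$, and define $\omega_p\in(0,\pi/2]$ by
$$\sin\omega_p=\frac{2\sqrt{p-1}}p,\qquad\cos\omega_p=\frac{p-2}p .$$

**Contraction in a sector.** Let $\phi$ be a polynomial with Hermite components $\phi_k$. Then $Q_z\phi=\sum_ke^{-kz}\phi_k$ is entire in $z$. We need the classical bound [5, 11]
$$\|Q_z\phi\|_p\le\|\phi\|_p\qquad\text{whenever }|\arg z|\le\omega_p, \tag{8}$$
and we recall its proof.

For $p=2$ it follows from Parseval's identity. For $p\ge4$, fix $|\omega|\le\omega_p$ and let $u=Q_{re^{i\omega}}\phi$. Then $\partial_ru=e^{i\omega}(\Delta u-x\cdot\nabla u)$. Write $\bar u\nabla u=a+ib$ with $a,b\in\mathbb R^d$. Gaussian integration by parts gives
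$$\begin{aligned}\frac d{dr}\|u\|_p^p&=-p\operatorname{Re}\Big(e^{i\omega}\int\nabla\big(|u|^{p-2}\bar u\big)\cdot\nabla u\,d\mathcal N\Big)\\&=-p\int|u|^{p-4}\Big[\big((p-1)\|a\|^2+\|b\|^2\big)\cos\omega-(p-2)\langle a,b\rangle\sin\omega\Big]d\mathcal N .\end{aligned}$$
The bracket is at least
$$\big(2\sqrt{p-1}\cos\omega-(p-2)|\sin\omega|\big)\|a\|\|b\|=p\sin(\omega_p-|\omega|)\,\|a\|\|b\|\ge0 .$$
So $\|u\|_p$ is nonincreasing in $r$, which proves (8).

**Moments.** For $r>0$, the sector contains the disc of radius $r\sin\omega_p$ centered at $r$. Also $1/\sin\omega_p\le\sqrt{p/2}$. Cauchy's estimate and (8) give $\|\partial_rQ_r\phi\|_p\le r^{-1}\sqrt{p/2}\,\|\phi\|_p$. Integrating over $r\in[s,s+\delta]$,
$$\|Q_{s+\delta}\phi-Q_s\phi\|_p\le\frac\delta s\sqrt{\frac p2}\;\|\phi\|_p .$$
Polynomials are dense in $L^p(\mathcal N)$ and each $Q_r$ is a contraction, so this extends to all $\phi\in L^p(\mathcal N)$.

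**Change of measure.** Now let $|\phi|\le1$, and put $\psi=Q_{s+\delta}\phi-Q_s\phi$ and $\kappa=\delta/s$. Under $\mathcal N$, the function $\psi$ has mean zero and $\|\psi\|_{2j}\le\kappa\sqrt j$ for all $j\ge1$. Let $\psi'$ be an independent copy. Jensen's inequality and $(2j)!\ge j^j\,j!$ give, for every real $\lambda$,
$$\mathbb E_{\mathcal N}\,e^{\lambda\psi}\le\mathbb E\,e^{\lambda(\psi-\psi')}\le1+\sum_{j\ge1}\frac{(2\lambda\kappa)^{2j}j^j}{(2j)!}\le e^{4\lambda^2\kappa^2}.$$
By the Donsker–Varadhan inequality applied to $\pm\lambda\psi$,
$$\Big|\int\psi\,d\nu\Big|\le\inf_{\lambda>0}\frac{\mathrm{KL}(\nu\|\mathcal N)+4\lambda^2\kappa^2}{\lambda}=4\kappa\sqrt{\mathrm{KL}(\nu\|\mathcal N)} .\qquad∎$$
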